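\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Pro}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumpt}{Assumption}
\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{center}
{\Large\bf Minimax rates for inverse regression\\
when the response density nearly vanishes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We determine how well the matrix $Cov(\E(X|Y))$
of Li's regression model can be estimated when $X$ is bounded, the density $f$
of $Y$ and the function $f(y)\E(X|Y=y)$ are H\"older of order $s$, and the set
$\{f\le t\}$ contributes $O(t^\kappa)$ to the trace of the matrix. No separate
smoothness condition is put on the inverse regression curve. For all $s>2$ and
$\kappa>0$, the minimax rate in fixed dimension is
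\[
n^{-1/2}+n^{-1/\alpha}+(n\log^2n)^{-1/\gamma},\quad
\alpha=1+\frac1{4s}+\frac{s+1}{2s\kappa},\quad
\gamma=\frac{s+1}{s\kappa}+\frac{s-2}{3s}.
\]
The last term of $\gamma$ is caused by near double zeros of $f$. They decide
whether root-$n$ estimation is possible as soon as $s>7/2$. For $1/2<s\le2$ we
find the rate up to a logarithmic factor. The same results hold for the leading
eigenvector under an eigenvalue gap.

\section{Introduction}\label{intro}
Dimension reduction in regression is commonly formulated through the model of
Li \cite{Li},
\begin{equation}\label{model}
Y=F(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),
\end{equation}
where $Y$ is real, $X\in\R^d$, $N<d$, the link $F$ is unknown and the noise
$\varepsilon$ is independent of $X$. For a spherical $X$, the eigenvectors of
$\Lambda=Cov(\E(X|Y))$ with nonzero eigenvalue lie in the effective dimension
reduction (EDR) space spanned by the $\beta_j$'s. Let $f$ be the density of $Y$,
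$R(y)=\E(X|Y=y)$ and $g=fR$. The matrix $\Lambda$ has been estimated by slicing
(\cite{HC}, \cite{Li}), and by substituting estimates of $f$ and $g$ obtained from
kernels (Zhu and Fang \cite{ZF}) or wavelets (Nkou and Nkiet \cite{NN}). In
\cite{NN}, the root-$n$ rate is derived when $X$ is bounded, $f$ and $g$ have
Lipschitz third derivatives, $R$ is Lipschitz, and
\begin{equation}\label{zf}
\sqrt n\,\E\big[|R(Y)|^2\mathbf 1_{\{f(Y)\le n^{-c_2}\}}\big]\to0
\end{equation}
for some $0<c_2<1/10$. We ask what can be achieved from hypotheses of this kind
on $f$ and $g$ alone. One consequence of the answer is that, once the Lipschitz
condition on $R$ is removed, a root-$n$ consistent estimator exists if
$c_2\le11/15$ and does not exist if $c_2>11/15$.

When $f$ is bounded below, Loubes et al.\ \cite{LMS} give rates for a kernel
estimator of $\Lambda$, and the benchmark for smooth integral functionals is
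$n^{-1/2}+n^{-4s/(4s+1)}$ (\cite{BR}, \cite{BM}). Less is known for densities that
approach zero. Han et al.\ \cite{HJWW} find the minimax rate for entropy over
Lipschitz balls of order $s\le2$ and, referring to \cite{PR}, point out the
difficulty of $s>2$. In that range a nonnegative function can vary quickly
relative to its own size. This can be excluded by a flatness condition
\cite{RSH}, or limited by moment conditions on relative derivatives, as Berrett
and Samworth \cite{BS} do for two-sample functionals. We make no such
assumption. We show that fast relative variation changes the polynomial exponent
of the minimax risk for $\Lambda$, and we compute this risk up to constants for
every $s>2$.

Several of our tools are classical: removal of the diagonal in quadratic
estimators (\cite{BR}, \cite{La}), estimation of $1/f$ by spacings \cite{BG},
priors with random signs \cite{BM}, and polynomial approximation with its dual,
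moment matching (\cite{HJWW}, \cite{LNS}, \cite{WY}). The new elements are a
sharp bound on the mass lying in the narrow troughs of a smooth density, and a
family of laws built from such troughs.

Section \ref{est} defines the estimator and Section \ref{main} states the
results. Section \ref{ex} illustrates them, and Section \ref{proofs} contains
the proofs.

\section{Wavelet-based estimation on random slices}\label{est}
We write $|\cdot|$ for the Euclidean norm, the Frobenius norm, and the length of
an interval. For a centred $X$ we have $\Lambda=\int gg^T/f$, and we estimate
$gg^T$ and $1/f$ separately. Fix $s>1/2$ and $\kappa>0$, let $p$ be the largest
integer strictly smaller than $s$, and put
\[
\alpha=1+\frac1{4s}+\frac{s+1}{2s\kappa},\qquad
\gamma=\frac{s+1}{s\kappa}+\frac{(s-2)_+}{3s},\qquad
\rho_0=n^{-1/\max(2,\alpha)}.
\]
There are two choices of tuning parameters.

\medskip
\noindent\textbf{Case I:} $s\le2$ or $\gamma\le\max(2,\alpha)$. Take
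$\rho=n^{-1/\max(2,\alpha,\gamma)}$, $q=1$ and $\tau=1/n$.

\medskip
\noindent\textbf{Case II:} $s>2$ and $\gamma>\max(2,\alpha)$. Take
$\rho=(n\log^2n)^{-1/\gamma}$, $D=\lceil B_2\log n\rceil$, $q=B_3D$ and
$\tau=B_1q/n$. The constants $B_1,B_2$ and the integer $B_3$ are chosen in Lemma
\ref{caseII}.

\medskip
\noindent In both cases let $b=\rho^{1/\kappa}$, and let $m$ be the smallest
power of two with $m\ge n\rho_0^2$.

Suppose first that we have three independent samples
$\mathcal S_1,\mathcal S_2,\mathcal S_3$ of $(X,Y)$, whose sizes are Poisson
with mean $n$. Cut the real line at the responses of ranks $q,2q,\dots$ in
$\mathcal S_1$, and call the resulting intervals slices. For a slice $I$ put
$f_I=\tau/|I|$, and retain $I$ if $f_I\ge b$. In particular, unbounded slices
are discarded.

Divide each retained slice into $m$ equal cells. Let $K(y,z)$ be the kernel of
the orthogonal projection onto the functions that are polynomials of degree at
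most $p$ on each cell. On each slice this is the kernel of Alpert's
multiwavelets \cite{Al} at level $\log_2m$. Using the pairs $(X^{(i)},Y_i)$ of
$\mathcal S_3$, estimate $g(y)g(y)^T$ by
\[
\widehat G(y)=\frac1{n^2}\sum_{i\ne k}X^{(i)}X^{(k)T}K(y,Y_i)K(y,Y_k).
\]

The estimate $\widehat w$ of $1/f$ vanishes outside the retained slices. In Case
I it equals $n|I|/2$ on a retained slice $I$. In Case II, let $T_D$ be the
Chebyshev polynomial of degree $D$, and define the polynomials
\[
\Phi(x)=(1-x)^D\,\frac{1-T_D(1-2x)}{2D^2x},\qquad
Q(x)=\frac{1-\Phi(x)}{x}=\sum_kQ_kx^k .
\]
Let $\Pi_I(y,z)$ be the projection kernel onto polynomials of degree at most $p$
on the whole slice $I$. Using the responses of $\mathcal S_2$, put
\[
\widehat w(y)=\frac1{f_I}\sum_kQ_k\sum_{i_1,\dots,i_k\text{ distinct}}\
\prod_{l=1}^k\frac{\Pi_I(y,Y_{i_l})}{nf_I},\qquad y\in I.
\]
Finally, $\widehat\Lambda_n$ is the projection of $\int\widehat w\,\widehat G$
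onto the Frobenius unit ball, and $\widehat\beta_j$ is a unit eigenvector for its
$j$-th largest eigenvalue.

\begin{Remark}\label{poisson}
Given $n$ i.i.d.\ observations, we draw three independent Poisson sizes of mean
$n/6$ and apply the construction with $n/6$ in place of $n$. If the sizes add up
to more than $n$, which has exponentially small probability, we return the zero
matrix. The risk bounds below are unaffected, up to constants.
\end{Remark}

\section{Assumptions and main results}\label{main}
Fix $d\ge3$ and $L>0$. For a function $u$, write
$[u]_s=\sup_{y\ne z}|u^{(p)}(y)-u^{(p)}(z)|/|y-z|^{s-p}$. Let
$\mathcal P=\mathcal P(s,\kappa,L)$ be the set of laws of $(X,Y)$ with the
following three properties.

\begin{Assumpt}\label{a1}
$|X|\le1$, $\E X=0$, and $f>0$ on $\R$.
\end{Assumpt}
\begin{Assumpt}\label{a2}
$f$ and $g$ are $p$ times differentiable, $[f]_s\le L$ and $[g]_s\le L$.
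\end{Assumpt}
\begin{Assumpt}\label{a3}
$\E\big[|R(Y)|^2\mathbf 1_{\{f(Y)\le t\}}\big]\le Lt^\kappa$ for all $t>0$.
\end{Assumpt}

\begin{Remark}
Up to the normalisation of $X$, the first two assumptions with $s=4$ are made in
\cite{NN}. Condition (\ref{zf}) implies Assumption \ref{a3} with
$\kappa=1/(2c_2)$ and some $L$, and it follows from that assumption when
$\kappa>1/(2c_2)$. The setting of \cite{NN} thus corresponds to $s=4$ and
$\kappa>5$, with an additional Lipschitz condition on $R$.
\end{Remark}

Put $n_*=n(\log n)^{1+2/\min(s,2)}$, so that $n_*=n\log^2n$ for $s\ge2$, and
\[
r_n=n^{-1/2}+n^{-1/\alpha}+n_*^{-1/\gamma}.
\]
Below, $c$ and $C$ are positive constants that depend only on the fixed
parameters, and $n$ is large enough. Infima are over all estimators based on $n$
i.i.d.\ observations.

\begin{Theorem}\label{th1}
Let $s>1/2$, $\kappa>0$ and $L>0$. If $s>2$, or if $\gamma\le\max(2,\alpha)$,
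then
\[
c\,r_n\le\inf_{\widetilde\Lambda}\sup_{\mathcal P}\E|\widetilde\Lambda-\Lambda|
\le\sup_{\mathcal P}\E|\widehat\Lambda_n-\Lambda|\le C\,r_n .
\]
In the remaining case the same holds with $Cn^{-1/\gamma}$ on the right. In
particular, the minimax risk is of order $n^{-1/2}$ if and only if
\[
\kappa\ge\kappa^*(s):=\max\left\{\frac{2(s+1)}{4s-1},\frac{3(s+1)}{5s+2}\right\}.
\]
\end{Theorem}

The lower bound also holds inside model (\ref{model}), for an EDR direction, and
at a fixed law, which is the setting of the limit theorems in \cite{NN} and
\cite{ZF}. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Lambda$,
and from now on let $\beta_j$ denote the corresponding unit eigenvectors. The
error of an estimate $\widetilde\beta$ of $\beta_j$ is
$\min_\pm|\widetilde\beta\pm\beta_j|$. Let $\mathcal M_\Delta$ be the set of laws
in $\mathcal P$ such that (\ref{model}) holds with $N=2$, $X$ is uniform on the
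unit ball, and $\min(\lambda_1-\lambda_2,\lambda_2)\ge\Delta$.

\begin{Theorem}\label{th2}
Let $s>1/2$, $\kappa>0$, $L>0$, and let $\Delta>0$ be fixed and small enough.
\begin{enumerate}
\item The expected error of $\widehat\beta_j$ obeys the upper bound of Theorem
\ref{th1}, uniformly over the laws in $\mathcal P$ for which $\lambda_j$ is at
distance at least $\Delta$ from the other eigenvalues. The minimax risk for
$\beta_1$ over $\mathcal M_\Delta$ is at least $c\,r_n$.
\item Let $0<a_n=o(r_n)$. For every sequence of estimators of $\Lambda$, or of
$\beta_1$, there is a single law in $\mathcal M_\Delta$ under which the error is
not $O_p(a_n)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
A logarithmic gap remains when $s\le2$ and $\gamma>\max(2,\alpha)$. In that range
$n_*$ is the same effective sample size as in the lower bound of \cite{HJWW} for
entropy over H\"older balls. We prove rates and no limit law. The estimator uses
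$s$ and $\kappa$, and in Case II also $L$. The lower bounds are for classes with
no Lipschitz constraint on $R$. They concern $\Lambda$ and an individual
direction: the EDR space itself is the same for all the laws we construct.
\end{Remark}

\section{Examples}\label{ex}
Table \ref{tab} shows where the three terms of $r_n$ take over from one another.
For $s\ge7/2$ the middle term can be omitted. For $s=4$ the minimax rate is
\[
n^{-1/2}+(n\log^2n)^{-12\kappa/(15+2\kappa)} .
\]
With part 2 of Theorem \ref{th2}, this gives the threshold $c_2=11/15$ announced
in Section \ref{intro}. If $\kappa\le3/5$, no value of $s$ gives the root-$n$
rate.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\hline
$s$ & $1$ & $2$ & $3$ & $7/2$ & $4$ & $\to\infty$\\
\hline
Root-$n$ rate for $\kappa\ge$ & $4/3$ & $6/7$ & $8/11$ & $9/13$ & $15/22$ & $\to3/5$\\
Third term dominates for $\kappa<$ & $4/5$ & $2/3$ & $24/35$ & $9/13$ & $15/22$ & $\to3/5$\\
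\hline
\end{tabular}
\caption{\label{tab}Boundaries between the three regimes.}
\end{table}

The laws behind the third term contain many troughs. Near the bottom of each,
\[
f(y)\approx b\{a+(\theta y/H)^2\},\qquad |g(y)|\asymp b,\qquad H^s=b\theta^2,
\]
and only the depth parameter $a\ge1$ is unknown. Both functions are smooth at
scale $H$, but their ratio has a peak of width $H/\theta=b^{1/s}\theta^{2/s-1}$.
For $s>2$ this width decreases as $\theta$ grows, so the peak can be hidden
between the observations. In this construction $g$ is known exactly.

The troughs are the cause of the slower rate. Suppose we add the flatness
condition $|f^{(k)}|\le Lf^{1-k/s}$, $1\le k\le p$, of \cite{RSH}. By Taylor's
formula, the function $\ell$ defined below then satisfies $\ell\ge cf^{1/s}$. So
Proposition \ref{scale} and the analysis of Case I hold with $(s+1)/(s\kappa)$ in
place of $\gamma$. Throughout Case II, the resulting rate is faster than $r_n$ by
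a power of $n$.

\section{Proofs}\label{proofs}

\subsection{Local properties of $f$}
Put $\mu(A)=\int_Af$ and $\nu(A)=\int_A|g|^2/f$. Since $|g|\le f$, we have
$\nu\le\mu$. Assumption \ref{a3} says that $\nu(f\le t)\le Lt^\kappa$. Summing
over dyadic ranges shows that, for any measure $\nu'$, any function $Z\ge0$ and
fixed $0<a<a'$,
\begin{equation}\label{dyadic}
\nu'(Z\le t)\le At^a\text{ for all }t\ge1\quad\Longrightarrow\quad
\int\min(1,Z^{-a'})\,d\nu'\le CA .
\end{equation}

On a bounded interval $I$, the $k$-th derivatives of $f$ and of its Taylor
polynomial of degree $p$ differ by at most $L|I|^{s-k}$. The equivalence of norms
on polynomials therefore gives $C_1\ge1$ such that
\begin{equation}\label{basic}
|I|^k\sup_I|f^{(k)}|\le C_1\big(\mu(I)/|I|+|I|^s\big),\qquad0\le k\le p.
\end{equation}
Let $\ell(y)$ be the largest $r\le f(y)^{1/s}$ such that $f\le2f(y)$ on
$[y-r,y+r]$, and let $s_1=\min(s,1)$. By (\ref{basic}) and Assumption \ref{a2},
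for $|z-y|\le\ell(y)$ and $k\le p$,
\begin{equation}\label{local}
|f^{(k)}(z)|\le\frac{Cf(y)}{\ell(y)^k},\qquad
|f(z)-f(y)|\le Cf(y)\Big(\frac{|z-y|}{\ell(y)}\Big)^{s_1}.
\end{equation}

\begin{Pro}\label{trough}
Let $2\le k\le p$, and let $b,\tau>0$ be arbitrary. Put
$I_y=\{z:|z-y|\le\tau/f(y)\}$ and
\[
E_k(b,\tau)=\Big\{y:\ f(y)\ge b,\ \ \max_{I_y}f\ge2f(y),\ \
\max_{I_y}|f^{(k)}|\ge f(y)^{k+1}\tau^{-k}\Big\}.
\]
Under Assumption \ref{a2},
$\mu(E_k(b,\tau))\le C(\tau^s/b^{s+1})^{(k+1)/(s-k)}$.
\end{Pro}
\noindent\textit{Proof.}
Let $E$ be the part of the set where $t\le f<2t$, and put $r=\tau/t$. It suffices
to prove $\mu(E)\le C(r^s/t)^{(k+1)/(s-k)}$ and to sum over $t=2^ib$, $i\ge0$.
Define $H$ by $(3+L)H^{s-k}=t/r^k$. If $H<2r$, then $r^s/t\ge c$ and the bound
is trivial. So assume $H\ge2r$, and let
\[
\mathcal Z=\{z:\ f(z)=2t,\ |f^{(i)}(z)|\ge H^{s-i}\text{ for some }1\le i\le p\}.
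\]
For $y\in E$, continuity gives $z\in I_y$ with $f(z)=2t$. If $z\notin\mathcal Z$,
Taylor's formula yields $|f^{(k)}|\le(e+L)H^{s-k}<t^{k+1}\tau^{-k}$ on
$[z-H,z+H]\supset I_y$, a contradiction. Hence every point of $E$ is within $r$
of $\mathcal Z$.

We now count $\mathcal Z$. For $z\in\mathcal Z$, let $i\in\{1,\dots,p\}$
maximise $|f^{(i)}(z)|^{1/(s-i)}$, and call the maximum $H_z$. Then $H_z\ge H$.
On $J_z=[z-cH,z+cH]$, with $c$ a small constant,
\[
|f^{(i)}-f^{(i)}(z)|\le(e^c-1+Lc^{s-p})H_z^{s-i}<|f^{(i)}(z)|.
\]
So $f^{(i)}$ has no zero on $J_z$, and by Rolle's theorem $J_z$ contains at most
$p$ points of $\mathcal Z$. Consequently a real number belongs to at most $2p$ of
the intervals $J_z$. On the other hand, (\ref{basic}) gives, for $c$ small,
\[
\mu(J_z)\ge2c\,\{(2c)^i/C_1-(2c)^s\}H^{s+1}\ge c'H^{s+1}.
\]
As $\mu(\R)=1$, we get $\#\mathcal Z\le CH^{-(s+1)}$. Therefore
$\mu(E)\le4tr\,\#\mathcal Z\le C(r^s/t)^{(k+1)/(s-k)}$.
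\hfill$\square$

\medskip
The scale $H_z$ is of the kind used by Fefferman and Phong \cite{FP}. The next
proof starts from a form of Glaeser's inequality \cite{Gl}.

\begin{Pro}\label{scale}
Under Assumptions \ref{a1} to \ref{a3}, $\nu(f\ell\le t)\le Ct^{1/\gamma}$ for
all $t>0$.
\end{Pro}
\noindent\textit{Proof.}
We may assume $t<1$. If $\ell(y)<f(y)^{1/s}$, then $f(y+u)=2f(y)$ for one of
$u=\pm\ell(y)$. Since $f$ is positive,
\begin{equation}\label{three}
f(y)\le f(y-2u)-3f(y)+2f(y+u).
\end{equation}
The right side vanishes on affine functions. For $s\le2$ it is at most $C|u|^s$,
so $\ell\ge cf^{1/s}$ everywhere and Assumption \ref{a3} gives the result.

For $s>2$, put $b'=t^{1/(\kappa\gamma)}$, so that $t<b'^{\,1+1/s}$. If
$f(y)\ge b'$ and $f(y)\ell(y)\le t$, then $\ell(y)<f(y)^{1/s}$ and (\ref{three})
applies. Its right side is at most $3u^2\max_{|z-y|\le2|u|}|f''(z)|$, whence
$y\in E_2(b',2t)$. Thus
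\[
\nu(f\ell\le t)\le Lb'^{\,\kappa}+C(t^s/b'^{\,s+1})^{3/(s-2)}=(L+C)\,t^{1/\gamma},
\]
by the definition of $\gamma$. \hfill$\square$

\subsection{Preliminary lemmas}
The first three lemmas concern the Poisson samples of Section \ref{est}, under a
law in $\mathcal P$. Sums over $I$ run over the retained slices. Put
\[
w=\E(\widehat w\,|\,\mathcal S_1),\quad G=(Kg)(Kg)^T,\quad
V_I=1+n\mu(I),\quad \delta=\tau^s/b^{s+1}.
\]
In Case I we have $\delta\le1$ and $\rho_0\le\rho$. In Case II we have $\kappa<1$
and $\delta\asymp(\log n)^{3s}\rho^{(s-2)/3}$, and both $\delta$ and $\rho_0/\rho$
are $O(n^{-c})$. In either case, any interval with $|I|\le\tau/b$ has
$|I|^{s+1}\le\delta\tau\le1/n$. By (\ref{basic}), it satisfies
\begin{equation}\label{supf}
\sup_If\le\frac{C_1V_I}{n|I|}.
\end{equation}
Moreover
$(nm)^{-s}\le\rho_0^{s(2\alpha-2)}=\rho_0^{1/2+(s+1)/\kappa}\le\sqrt{\rho_0}\,b^{s+1}$.
On a retained slice, $K$ reproduces polynomials of degree $p$ and
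$|K|\le Cm/|I|$. Hence, on these slices,
\begin{equation}\label{approx}
|Kg-g|\le C\Big(\frac{\tau}{bm}\Big)^s\le Cq^s\,b\sqrt{\rho_0}.
\end{equation}

\begin{Lemma}\label{var}
If $\E(\widehat w(y)^2\,|\,\mathcal S_1)\le\Gamma^2n^2|I|^2$ for every retained
$I$ and $y\in I$, then
\[
\E\Big(\Big|\int\widehat w\,\widehat G-\int wG\Big|^2\ \Big|\ \mathcal S_1\Big)
\le C\,\Gamma^2\rho_0^2\ \frac1n\sum_IV_I^4 .
\]
\end{Lemma}
\noindent\textit{Proof.}
We condition on $\mathcal S_1$. For $y\in I$, (\ref{supf}) gives
$|Kg(y)|\le CV_I/(n|I|)$ and
$\sigma^2:=n^{-1}\int K(y,z)^2f(z)\,dz\le CmV_I/(n|I|)^2$. The matrix
$\widehat G(y)$ is a Poisson U-statistic of order two with mean $G(y)$. Each of
its entries has variance at most
\[
4|Kg(y)|^2\sigma^2+2\sigma^4\le Cm^2V_I^3/(n|I|)^4 .
\]
By Minkowski's inequality, the integral of $\widehat w(\widehat G-G)$ over a cell
of $I$ has second moment at most $C\Gamma^2V_I^3/n^2$. Given $\mathcal S_2$ as
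well, these integrals are centred and independent. Likewise, the integrals
$\int_I(\widehat w-w)G$ are centred and independent, with second moments at most
$C\Gamma^2V_I^4/n^2$. We sum over cells and slices and use $1\le m\le2n\rho_0^2$.
\hfill$\square$

\begin{Lemma}\label{caseI}
In Case I, $\E|\int wG-\Lambda|\le C\rho$.
\end{Lemma}
\noindent\textit{Proof.}
Let $W=\int wgg^T$. Since $w$ is constant on slices and $K$ is an orthogonal
projection, (\ref{approx}) and $|I|\le1/(nb)$ give
\[
\Big|W-\int wG\Big|\le\sum_I\frac{n|I|}2\int_I|g-Kg|^2\le\frac{C\rho_0}{n}\sum_I1 .
\]
The expectation of the right side is at most $C\rho$.

Next we bound the fluctuation of $W$. By (\ref{supf}) and $|g|\le f$, a retained
slice contributes at most $CV_I^2/n$ to $W$. Adding a response at $z$ therefore
changes $W$ by a matrix $\nabla_zW$ of norm at most $CV_{I(z)}^2/n$, where $I(z)$
is the slice containing $z$, retained or not. The variable $n\mu(I(z))$ is
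stochastically smaller than a sum of two independent standard exponentials. The
Poincar\'e inequality for Poisson processes \cite[Theorem 18.7]{LP} gives
\[
\E|W-\E W|^2\le n\int\E|\nabla_zW|^2f(z)\,dz\le C/n .
\]

It remains to bound $|\E W-\Lambda|\le\int|f\,\E w-1|\,d\nu$. Fix $y$. The
distances $d_+,d_-$ from $y$ to the ends of its slice can be represented through
\[
n\mu([y,y+d_+])=\xi_+,\qquad n\mu([y-d_-,y])=\xi_-,
\]
with independent standard exponentials $\xi_\pm$. A distance is infinite if its
equation has no solution. Put $\xi=\xi_++\xi_-$. By (\ref{supf}), we always have
$0\le f(y)w(y)\le C(1+\xi)$.

By (\ref{local}), $f\ge f(y)/2$ within distance $c\ell(y)$ of $y$, for some
$c\le1$. Put $Z=nf(y)\ell(y)$ and $Z'=\min(cZ,f(y)/b)$. On $\{\xi\le Z'/2\}$ we
have $d_\pm\le2\xi_\pm/(nf(y))\le c\ell(y)$, and the slice is retained. On this
event (\ref{local}) gives
\[
|f(y)w(y)-\xi/2|\le C\xi^{1+s_1}Z^{-s_1}.
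\]
Since $\E\xi=2$ and $\E[(1+\xi)\mathbf 1_{\{\xi>Z'/2\}}]\le Ce^{-Z'/4}$, we obtain
\[
|f\,\E w-1|\le C\min(1,Z^{-s_1})+C\min\big(1,(b/f)^{\kappa+1}\big).
\]
By (\ref{dyadic}), the last term has $\nu$-integral at most $Cb^\kappa=C\rho$.
Let $a=1/\max(2,\alpha,\gamma)$. Proposition \ref{scale} and $\nu(\R)\le1$ give
$\nu(Z\le t)\le C(t/n)^a=C\rho t^a$. As $a\le1/2<s_1$, (\ref{dyadic}) bounds the
integral of the first term by $C\rho$ too. \hfill$\square$

\medskip
We shall use the Markov brothers' inequality in the following form. If $P$ is a
polynomial of degree at most $j$ and $J$ is a compact interval, then
\begin{equation}\label{markov}
\max_J|P^{(k)}|\le\frac{(2j^2/|J|)^k}{k!}\max_J|P| .
\end{equation}

\begin{Lemma}\label{caseII}
In Case II, $B_1,B_2,B_3$ can be chosen so that the following holds on an event
$\Omega$, determined by $\mathcal S_1$, of probability at least $1-1/n$. The
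hypothesis of Lemma \ref{var} is satisfied with $\Gamma^2=\rho/\rho_0$, we have
$\sum_IV_I^4\le Cnq^3$, and $|\int wG-\Lambda|\le C\rho$.
\end{Lemma}
\noindent\textit{Proof.}
By (\ref{local}) there is $C_2\ge1$ such that the second order Taylor polynomial
$\mathcal T_y$ of $f$ at $y$ satisfies
\begin{equation}\label{taylor}
|\mathcal T_y(z)|\le C_2f(y)\{1+(z-y)^2/\ell(y)^2\}\qquad\text{for all }z .
\end{equation}
Take $B_1=3C_1$ and $B_2=8B_1C_2$.

\medskip
\textit{Step 1: the slices.} Let $\Omega$ be the event that every slice has
$\mu(I)\le2q/n$ and every bounded slice has $\mu(I)\ge q/(2n)$. The successive
values of $n\mu(I)$ are independent Gamma$(q,1)$ variables, stopped and truncated
when their sum reaches $n$. Each such variable leaves $[q/2,2q]$ with probability
at most $2e^{-q/6}$. A union bound over the first $\lceil2n\rceil$ of them shows
that $\Omega$ has probability at least $1-1/n$ if $B_3\ge18$.

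From now on we work on $\Omega$. There are at most $2n/q$ retained slices, so
$\sum_IV_I^4\le Cnq^3$ and $\sum_I|I|\le2B_1/b$. By (\ref{supf}), $f\le f_I$ on
each retained $I$. A point of a discarded slice lies in a subinterval of length
$\tau/b$, and (\ref{supf}) gives $f\le b$ there. So the discarded slices have
$\nu$-measure at most $L\rho$.

\medskip
\textit{Step 2: moments of $\widehat w$.} For $y$ in a retained slice $I$, put
$x_0=f(y)/f_I\in[0,1]$ and $x=(\Pi_If)(y)/f_I$. Then
\begin{equation}\label{xx}
|x-x_0|\le C|I|^s/f_I=C\delta\,(b/f_I)^{s+1}\le C\delta\min(1,b/f(y)).
\end{equation}
At $t=\sin^2\vartheta$ we have
$\Phi(t)=(1-t)^D\sin^2(D\vartheta)/(D\sin\vartheta)^2$. Hence $\Phi(0)=1$ and
\begin{equation}\label{phi}
0\le\Phi(t)\le e^{-Dt}\min\{1,(D^2t)^{-1}\},\qquad0\le t\le1 .
\end{equation}
By (\ref{markov}), $|Q|\le\max|\Phi'|\le8D^2$ on $[0,1]$. A second application,
with Taylor's formula, gives $|Q^{(k)}|\le e(8D^2)^{k+1}/k!$ within distance
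$1/(8D^2)$ of $[0,1]$. By (\ref{xx}), this range contains $x$.

Let $u(z)=\Pi_I(y,z)/(nf_I)$. Then $n\int uf=x$ and
$\sigma^2:=n\int u^2f\le C/q$. Comparing coefficients in
\[
\E\prod_{i}(1+tu(Y_i))(1+t'u(Y_i))=\exp(tx+t'x+tt'\sigma^2),
\]
where the product is over $\mathcal S_2$, we find $w(y)=Q(x)/f_I$ and
\[
f_I^2\,\E(\widehat w(y)^2\,|\,\mathcal S_1)=\sum_k\frac{Q^{(k)}(x)^2\sigma^{2k}}{k!}
\le CD^4\sum_k\frac{(CD^4/q)^k}{k!^3}\le CD^4\exp\big(CDB_3^{-1/3}\big).
\]
Here $C$ does not depend on $B_3$. For $B_3$ large the right side is at most
$\rho/\rho_0$. As $1/f_I\le n|I|$, the hypothesis of Lemma \ref{var} holds.

\medskip
\textit{Step 3: replacing $G$ by $gg^T$.} We have $|w|\le CD^2/\max(f,b)$. The
Cauchy--Schwarz inequality and (\ref{dyadic}) give
\[
\int\frac{|g|}{\max(f,b)}\le\Big(\int\frac{d\nu}{\max(f,b)^2}\Big)^{1/2}
\le\frac{C\sqrt\rho}{b}.
\]
Together with (\ref{approx}) and $\sum_I|I|\le C/b$, this yields
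\[
\int|w|\,|G-gg^T|\le CD^2q^{2s}(\sqrt{\rho_0\rho}+\rho_0)=o(\rho).
\]
On the retained slices, $|fw-1|\le\Phi(x_0)+CD^4|x-x_0|$. Since $\kappa<1$,
(\ref{xx}) and (\ref{dyadic}) show that the last term has $\nu$-integral
$o(\rho)$. It remains to prove that $\int\Phi(x_0)\,d\nu\le C\rho$, the integral
being over the retained slices.

\medskip
\textit{Step 4: the troughs.} We claim that
\begin{equation}\label{claim}
\nu(x_0\le t)\le C\rho\,(D^2t)^{3/(2\gamma)},\qquad D^{-2}\le t\le1/B_2 .
\end{equation}
The set $\{f<b\}$ contributes at most $L\rho$. Let $y\in I$ satisfy $f(y)\ge b$
and $x_0\le t$.

Suppose first that $x_0|I|^2/\ell(y)^2>1/B_2$. Then
$f(y)\ell(y)\le\sqrt{B_2}\,t^{3/2}\tau$. Since $\tau\asymp D^3\rho^\gamma$,
Proposition \ref{scale} bounds the measure of these points as required.

Otherwise (\ref{taylor}) gives $|\mathcal T_y|\le f_I/(4B_1)$ on $I$, whereas
$\sup_If\ge\mu(I)/|I|\ge f_I/(2B_1)$. Thus
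$\sup_I|f-\mathcal T_y|\ge f_I/(4B_1)$. For $s\le3$ this is impossible, because
$|f-\mathcal T_y|\le L|I|^s\le L\delta f_I$. For $s>3$ it implies
\[
\sup_I|f'''|\ge\frac{f_I}{B_1|I|^3}=\frac{f_I^4}{B_1\tau^3}\ge\frac{f(y)^4}{\tau^3}.
\]
Also $\sup_If\ge2f(y)$ and $|I|\le\tau/f(y)$. So $y\in E_3(b,\tau)$. By
Proposition \ref{trough}, this set has measure at most $C\delta^{4/(s-3)}$, which
is $o(\rho)$ because $4(s-2)>3(s-3)$. This proves (\ref{claim}).

By (\ref{phi}), $\Phi(x_0)\le1/n$ where $x_0>1/B_2$. On the rest, apply
(\ref{dyadic}) with $Z=D^2x_0$, $a=3/(2\gamma)<1$ and $a'=1$. \hfill$\square$

\medskip
We turn to the lower bounds. Let $U$ be the uniform law on the unit ball. Its
covariance matrix is $\omega$ times the identity, with $\omega=1/(d+2)$. Let
$e_1,e_2$ be the first two coordinate vectors and $e_0=(e_1+e_2)/\sqrt2$. An
$\eta$\textit{-block} is a pair $(u,v)$ of real, compactly supported $C^\infty$
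functions such that $|v|\le\omega u/2$, $\int v=0$, and
\[
\max\Big(\int u,\ [u]_s,\ [v]_s\Big)\le\eta,\qquad
\int_{\{0<u\le t\}}\frac{v^2}u\le\eta\,t^\kappa\quad\text{for all }t>0 .
\]
To a block we attach the number $\Theta=\int_{\{u>0\}}v^2/u$ and the Poisson
process with intensity $2n\{u(y)+v(y)e_0^Tx/\omega\}\,U(dx)\,dy$.

\begin{Lemma}\label{priors}
For every $\eta>0$ there is $c_\eta>0$ such that, for large $n$, there exist a
number $t_0$ and two finitely supported priors on $\eta$-blocks with the
following properties.
\begin{enumerate}
\item All the blocks have the same value of $\int u$.
\item The two mixtures of Poisson processes are at total variation distance at
most $1/4$.
\item With probability at least $7/8$, $\Theta\le t_0-c_\eta r_n$ under the first
prior, and $\Theta\ge t_0+c_\eta r_n$ under the second.
\end{enumerate}
\end{Lemma}
\noindent\textit{Proof.}
It is enough to treat one value of $\eta$, however large. Indeed, keep each point
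with probability $a_1$, and redraw its $x$ from $U$ with probability $1-a_2$.
This replaces $(u,v)$ by $(a_1u,a_1a_2v)$, multiplies $\Theta$ by $a_1a_2^2$, and
does not increase total variation. Taking $a_1$ small and then $a_2$ small gives
any prescribed $\eta$.

Fix $C^\infty$ functions $\chi$ and $\psi$ as follows. The function $\chi\ge0$
is supported in $[-3,3]$ and equals $1$ on $[-2,2]$. The function $\psi$ is
supported in $[-1,1]$, equals $1$ on $[-1/4,1/4]$, and satisfies $|\psi|\le1$ and
$\int\psi=0$. For a sum of smooth functions supported on non-overlapping
intervals, $[\cdot]_s$ is at most twice the largest individual value. If
$\mathcal L_1,\mathcal L_2$ are the likelihood ratios of Poisson intensities
$\zeta_1,\zeta_2$ with respect to $\zeta_0$, then
\begin{equation}\label{lr}
\E_0(\mathcal L_1\mathcal L_2)=\exp\int(\zeta_1-\zeta_0)(\zeta_2-\zeta_0)/\zeta_0 .
\end{equation}
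We give one construction for each term of $r_n$ and use the one for the dominant
term. The letters $\rho$, $b$ and $D$ are redefined below.

\medskip
\textit{First term.} Take $u=\chi$, and $v=c\psi$ or $v=c(1+n^{-1/2})\psi$. The
two values of $\Theta$ differ by order $n^{-1/2}$. By (\ref{lr}), the chi-square
divergence is at most $\exp(Cc^2)-1$, which is small when $c$ is.

\medskip
\textit{Second term.} Put $\rho=n^{-1/\alpha}$, $b=\rho^{1/\kappa}$,
$h=(b\sqrt\rho)^{1/s}$ and $M=\lfloor1/(2bh)\rfloor$. Take $u(y)=b\chi(by)$, and
either $v=0$ or
\[
v(y)=c\,b\sqrt\rho\,\sum_{i=1}^M\pm\,\psi(y/h-2i)
\]
with independent uniform signs. In the latter case
$\Theta\asymp\rho=b^\kappa$, and $u=b$ wherever $v\ne0$. So these are
$C$-blocks. By (\ref{lr}), one plus the chi-square divergence is at most
\[
\cosh(Cc^2nb\rho h)^M\le\exp(Cc^4n^2\rho^2bh)=\exp(Cc^4).
\]

\medskip
\textit{Third term.} We may assume $\gamma>2$. Put $\rho=c_0n_*^{-1/\gamma}$ with
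$c_0$ small, $b=\rho^{1/\kappa}$, $D=\lceil\log n\rceil$ and $a_*=1+12000D^2$.
Let $\theta=\rho^{-1/3}$ if $s>2$, and $\theta=\sqrt{32a_*}$ if $s\le2$. Let
$H=(b\theta^2)^{1/s}$. In both cases, for large $n$,
\begin{equation}\label{par}
\theta^2\ge32a_*,\qquad\rho\theta^3\le1,\qquad
\frac{bH}\theta=b^{1+1/s}\theta^{2/s-1}\asymp\frac{c_0^\gamma}{nD^2},
\end{equation}
with implied constants that do not depend on $c_0$. For $a\in[1,a_*]$, define one
trough by
\[
u_a(Ht)=b\{\theta^2t^2\chi(t)+a\psi(t)\},\qquad v(Ht)=\frac\omega2\,b\,\psi(t).
\]
Then $u_a\ge0$, the seminorms $[u_a]_s$ and $[v]_s$ are bounded, and
$\int u_a=b\theta^2H\int t^2\chi$ does not depend on $a$. Considering separately
$|t|\le1/4$ and $1/4\le|t|\le1$, we find
\begin{equation}\label{floor}
u_a(Ht)\ge b\max\{1,(\theta^2t^2+a)/3\},\qquad|t|\le1 .
\end{equation}
In particular $|v|\le\omega u_a/2$. The trough contributes
$\omega^2bH\phi(a)/(4\theta)$ to $\Theta$, where
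\[
\phi(a)=\int_{-1}^1\frac{\theta\,\psi(t)^2\,dt}{\theta^2t^2+a\psi(t)},\qquad
0\le\phi(a)\le\frac{3\pi}{\sqrt a},\qquad\phi(1)\ge\frac\pi2 .
\]

No polynomial $P$ of degree at most $D$ is within $1/4$ of $\phi$ on $[1,a_*]$.
Such a $P$ would be bounded by $10$, so (\ref{markov}) would give
$|P(1)-P(144)|\le143/600<1/4$, whereas $P(1)-P(144)\ge\pi/4-1/2>1/4$. Chebyshev's
alternation theorem provides two probability measures, carried by $D+2$ points,
that have the same first $D$ moments and whose integrals of $\phi$ differ by
twice the best approximation error (see \cite{LNS}, \cite{WY}). Call them $\pi_0$
and $\pi_1$, with $\int\phi\,d\pi_1-\int\phi\,d\pi_0\ge1/2$.

Place $M=\lceil\rho\theta/(bH)\rceil$ troughs on disjoint intervals. Draw their
parameters independently, all from $\pi_0$ or all from $\pi_1$. By (\ref{par}),
$M\to\infty$, $M=o(n)$, and the total mass is at most $C\rho\theta^3\le C$. We
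always have $\Theta\le C\rho=Cb^\kappa$, and $u\ge b$ wherever $v\ne0$. So these
are $C$-blocks. The two means of $\Theta$ differ by at least $\omega^2\rho/8$,
and its standard deviations are $O(\rho/\sqrt M)$. Chebyshev's inequality gives
property 3.

For property 2, consider one trough. Let $\mathcal L_a$ be the likelihood ratio
with respect to $a=a_*$, for which the intensity is at least $nu_{a_*}$. By
(\ref{lr}) and (\ref{floor}),
\[
\E_0(\mathcal L_a\mathcal L_{a'})=e^{J(a-a_*)(a'-a_*)},\qquad
0\le J\le\frac{12\pi\,nbH}{\theta\sqrt{a_*}} .
\]
By (\ref{par}), $Ja_*^2\le Cc_0^\gamma D\le e^{-3}D$ if $c_0$ is small. Expanding
the exponential and using the equality of moments, we obtain
\[
\E_0\Big(\int\mathcal L_a\,d(\pi_1-\pi_0)(a)\Big)^2
\le4\sum_{k>D}\frac{(Ja_*^2)^k}{k!}\le4\sum_{k>D}e^{-2k}\le n^{-2}.
\]
The troughs are independent, so the total variation distance between the two
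mixtures is at most $M/n=o(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th1}}
\textit{Upper bound.} Since $|\Lambda|\le1$, the projection in the definition of
$\widehat\Lambda_n$ does not increase the error, and the error is at most $2$.

In Case I, Lemma \ref{var} applies with $\Gamma=1$. Each retained slice starts at
a response of $\mathcal S_1$, and $n$ times the mass from a given point to the
next response is stochastically smaller than a standard exponential. Mecke's
formula \cite[Theorem 4.1]{LP} therefore gives $\E\sum_IV_I^4\le Cn$. With Lemma
\ref{caseI}, the risk is at most $C\rho$.

In Case II, Lemmas \ref{var} and \ref{caseII} bound the risk by
$Cq^{3/2}\sqrt{\rho\rho_0}+C\rho+2/n\le C\rho$. Remark \ref{poisson} transfers
both bounds to samples of fixed size.

\medskip
\textit{Lower bound.} Let $f_0$ be a centred normal density, with variance so
large that $[f_0]_s\le L/2$. Put
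$g_0(y)=c\{2\psi(y-1)e_1+\psi(-y-1)e_2\}$. For $c$ small, we have
$|g_0|\le\omega f_0/2$, $[g_0]_s\le L/2$, and
$\int_{\{f_0\le2t\}}|g_0|^2/f_0\le Lt^\kappa/4$ for all $t>0$. By symmetry,
$\int g_0g_0^T/f_0=\lambda\,\mathrm{diag}(4,1,0,\dots,0)$ with $\lambda>0$.

Let $\eta=\min(1,L)/2$. For an $\eta$-block supported in $(2,\infty)$, put
\begin{equation}\label{embed}
f=\varpi f_0+u,\qquad g=g_0+ve_0,\qquad\varpi=1-\int u\in[1/2,1].
\end{equation}
Since $|g|\le\omega f$ and $\int g=0$, the measure
$\{f(y)+x^Tg(y)/\omega\}\,U(dx)\,dy$ is a probability law. Under it, $X$ has law
$U$, $Y$ has density $f$, and $R=g/f$. It belongs to $\mathcal P$, because
$f\ge f_0/2$ and $f\ge u$. The conditional density of $Y$ depends on $X$ only
through $e_1^TX$ and $e_2^TX$. So (\ref{model}) holds with $N=2$, a uniform
$\varepsilon$, and the conditional quantile function as link. Moreover
\begin{equation}\label{Lam}
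\Lambda=\frac\lambda\varpi\,\mathrm{diag}(4,1,0,\dots,0)+S\,e_0e_0^T,\qquad
S=\int\frac{v^2}f\in[0,1].
\end{equation}
Hence the law belongs to $\mathcal M_\Delta$ for every $\Delta\le\lambda$.

Draw the block from the equal mixture of the priors of Lemma \ref{priors}; note
that $\varpi$ is not random. Translate the blocks far enough to the right that
$|S-\Theta|\le c_\eta r_n/2$ for all of them. This is possible since they are
finitely many and $f_0$ vanishes at infinity.

A Poisson sample of mean size $2n$ from our law is the union of the process
attached to the block and of an independent process whose law is fixed. With
probability tending to one, it contains an i.i.d.\ sample of size $n$. Every test
between the two priors has average error at least $3/8$. Comparing an estimator
$\widetilde S$ with $t_0$ and using property 3, we get
\begin{equation}\label{bayes}
\mathbb P\big(|\widetilde S-S|\ge c_\eta r_n/2\big)\ge\frac38-\frac18-o(1)\ge\frac15,
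\end{equation}
where the probability includes the prior. As $S=2\Lambda_{12}$, the lower bound
follows.

Finally, the two bounds show that the risk is of order $n^{-1/2}$ exactly when
$\alpha\le2$ and $\gamma\le2$. This is equivalent to $\kappa\ge\kappa^*(s)$.
\hfill$\square$

\subsection{Proof of Theorem \ref{th2}}
By the Davis--Kahan theorem \cite[Corollary 1]{YWS}, the error of
$\widehat\beta_j$ is at most $2^{3/2}|\widehat\Lambda_n-\Lambda|/\Delta$. This
gives the upper bound. For the matrix (\ref{Lam}), $\beta_1$ lies in the plane of
$e_1$ and $e_2$, at the angle $\frac12\arctan(\varpi S/(3\lambda))$ from $e_1$.
This angle is a bi-Lipschitz function of $S\in[0,1]$. An estimator of $\beta_1$
thus yields, by minimum distance, an estimator of $S$ whose error is larger by at
most a constant factor. So (\ref{bayes}) completes the proof of part 1.

For part 2, let $\eta_k=2^{-k-1}\min(1,L)$, $k\ge1$. Choose $n_1<n_2<\cdots$ such
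that Lemma \ref{priors} and (\ref{bayes}) apply to $(\eta_k,n_k)$ and
$c_{\eta_k}r_{n_k}\ge2k\,a_{n_k}$. Draw blocks $(u_k,v_k)$ independently from the
corresponding mixtures. Place them on disjoint intervals tending to infinity,
each far enough to the right as above. Use (\ref{embed}) with $u=\sum_ku_k$ and
$v=\sum_kv_k$. Since $\sum_k\eta_k=\min(1,L)/2$, every law obtained in this way
lies in $\mathcal M_\Delta$ and satisfies (\ref{Lam}), with a non-random
$\varpi$.

Let $\widetilde S_n$ be the estimators of $S$ derived from the given sequence.
Conditionally on all the blocks except the $k$-th, the argument for (\ref{bayes})
applies at sample size $n_k$. Hence the prior mean of
\[
p_k(P)=P\big(|\widetilde S_{n_k}-S|\ge k\,a_{n_k}\big)
\]
is at least $1/5$ for every $k$. By the reverse Fatou lemma, some law $P$
satisfies $\limsup_kp_k(P)\ge1/5$. Under this law the error is not $O_p(a_n)$.
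\hfill$\square$

\end{document}
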